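# T-SCI Revisited: A Short Proof of Doubly Robust Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

The T-SCI algorithm of Teng, Tan and Yuan (2021) builds a confidence band for a censored survival time. Their main theorem states that the band has nearly nominal asymptotic coverage if either the censoring weights or the conditional quantiles are estimated well. Its proof combines weighted exchangeability with a tail estimate for a random weighted quantile. We give a short, self-contained proof that uses neither. The law of large numbers, applied to the weighted rank of the testing point, reduces coverage to the probability of a single set, and both halves of the theorem are elementary bounds on that probability. The proof removes a moment assumption and improves the quantile error term. It also yields the companion upper bound.

## 1. Introduction

A censored dataset reveals the survival time of only some individuals, and their covariates need not resemble those of the population. A confidence band calibrated on these individuals must therefore be reweighted. T-SCI (Teng et al., 2021) does this in two stages. The first produces a preliminary band from a neural Cox model. The second moves both endpoints by a weighted quantile $\eta$ of the calibration scores.

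The main guarantee for T-SCI, Theorem 5.1 of that paper, is *double robustness*: accurate weights suffice for coverage, and so does an accurate preliminary band. However, the two halves are proved by separate arguments. The weight half quotes three lemmas, including the law of the test score given the unordered scores. The quantile half requires a bound on $\mathbb P(\eta<-\varepsilon)$, which is assembled from four estimates in the appendix of Lei and Candès (2021) and uses a $(1+\delta)$-th moment of the weights. The upper bound needs two more lemmas on perturbations of weighted quantiles.

In this paper, we avoid estimating $\eta$. The testing point is covered exactly when its weighted rank is below $1-\alpha$. Once the testing point is fixed, this rank is a ratio of sample means, up to one negligible term, so its limit is immediate.

Our contributions are the following:

- We prove both halves of the main theorem from one limit. The only outside results used are the strong law of large numbers and Fatou's lemma.
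- We drop the moment assumption and reduce the quantile error to $4b_2M_2$, where the constant $4$ is optimal.
- We obtain the upper bound of Teng et al. from the same limit, under weaker assumptions.

## 2. Related work

**Weighted conformal inference** is due to Tibshirani et al. (2019), and the score in the second stage of T-SCI is due to Romano et al. (2019). Describing a conformal band by ranks or p-values is standard; see Angelopoulos et al. (2024).

**Double robustness** of this combination was discovered by Lei and Candès (2021), the closest predecessor of Teng et al. and of this paper. We borrow three devices from them: the distribution tilted by the estimated weight, its comparison with the target in total variation, and the comparison of the fitted score with the oracle score. Their Section 3.5 also explains why correct quantiles make the weights irrelevant. They obtain rates and allow the quantile error to be small only on average, which we do not attempt. Related guarantees are given by Candès et al. (2023) and Gui et al. (2024) for survival analysis, and by Jin and Egami (2026) for policy learning.

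**Large-sample analysis** of weighted calibration also has precedents. Jin and Candès (2023) use a uniform weighted strong law to study conformal p-values. Gazin (2024) and Pournaderi (2026b) derive process limits, for bounded and square-integrable weights respectively, and allow inexact weights. Pournaderi (2026a) observes that concentration at one population quantile suffices for training-conditional bounds.

Our ingredients are thus familiar. The simplification comes from taking the limit at the test score itself. This needs no uniform convergence, concentration inequality or slack parameter, and it serves both halves of the theorem at once.

## 3. Preliminary

Let $X$ be the covariate, $T$ the survival time, and $\Delta$ the indicator that $T$ is observed. Fix $\alpha\in(0,1)$.

**Censoring mechanism.** As in Teng et al., we assume strong ignorability, $T\perp\Delta\mid X$. An uncensored sample and a testing point then have the respective laws
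$$
P=\mathcal P_{X|\Delta=1}\times\mathcal P_{T|X},\qquad Q=\mathcal P_X\times\mathcal P_{T|X}.
$$
They are related by $\mathrm dQ=w(x)\,\mathrm dP$, where $w=\mathrm d\mathcal P_X/\mathrm d\mathcal P_{X|\Delta=1}$ is the true weight. Since $P$ is obtained from $Q$ by conditioning on $\Delta=1$, the two laws have the same null sets.

**The first stage.** The training fold and the first calibration fold supply real-valued endpoints $\hat q_{lo}(x),\hat q_{hi}(x)$ and a weight $\hat w(x)\ge0$. How they are computed plays no role below. We keep the normalization of the original theorems,
$$
\mathbb E_P\,\hat w(X)=\mathbb E_P\,w(X)=1.
$$
Here $\mathbb E_P$ holds the first stage fixed, whereas $\mathbb P$ and $\mathbb E$ average over all randomness.

**The second stage.** Let $(X_i,T_i)$, $i\le n$, be the uncensored samples of the second calibration fold. They are i.i.d. from $P$. These samples, the first stage and the testing point $(X',T')\sim Q$ are independent. Define the score
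$$
V(x,t)=\max\{\hat q_{lo}(x)-t,\ t-\hat q_{hi}(x)\},\tag{1}
$$
and write $V_i=V(X_i,T_i)$ and $V'=V(X',T')$. T-SCI computes
$$
\hat p_i=\frac{\hat w(X_i)}{\sum_{j\le n}\hat w(X_j)+\hat w(X')},\qquad
\eta=\inf\Big\{v:\sum_{i\le n}\hat p_i\,\mathbb I(V_i\le v)\ge1-\alpha\Big\},\tag{2}
$$
with $0/0=0$ and $\inf\emptyset=\infty$. It returns
$$
\hat C_n(X')=[\hat q_{lo}(X')-\eta,\ \hat q_{hi}(X')+\eta].
$$

**Remark.** The first stage is an input to the second and stays fixed as $n\to\infty$. Section B.2 also treats a first stage that changes with $n$. Counting censored samples in $n$ makes no difference, since the number of uncensored ones tends to infinity almost surely. Teng et al. write their bounds with $\lim$. We use $\liminf$ and $\limsup$, so the limit need not be assumed to exist.

## 4. The Limiting Confidence Band

This section identifies which testing points are eventually covered.

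**The rank of the testing point.** The band misses $T'$ exactly when $\eta<V'$, that is, when the step function in (2) reaches $1-\alpha$ strictly to the left of $V'$. Hence
$$
T'\in\hat C_n(X')\iff R_n:=\sum_{i\le n}\hat p_i\,\mathbb I(V_i<V')<1-\alpha.\tag{3}
$$
This holds with or without ties.

**The tilted distribution.** Define a probability law $\hat Q$ by $\mathrm d\hat Q=\hat w(x)\,\mathrm dP$. Since $\hat w$ depends only on $x$, the law of $T$ given $X$ under $\hat Q$ is still $\mathcal P_{T|X}$. The population counterparts of (3) are
$$
R(v)=\hat Q(V<v),\qquad A=\{R(V)<1-\alpha\},\qquad \bar A=\{R(V)\le1-\alpha\}.\tag{4}
$$
Both $A$ and $\bar A$ are sets of pairs $(x,t)$ determined by the first stage.

**Theorem 4.1 (Limiting Coverage).** *In the setting of Section 3,*
$$
\mathbb E\,Q(A)\le\liminf_{n\to\infty}\mathbb P\big(T'\in\hat C_n(X')\big)\le\limsup_{n\to\infty}\mathbb P\big(T'\in\hat C_n(X')\big)\le\mathbb E\,Q(\bar A).
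$$

Theorem 4.1 removes the second calibration fold from the problem. It remains to measure $A$ and $\bar A$.

## 5. T-SCI: Coverage Guarantees

There are two reasons for $A$ to be large. First, it has $\hat Q$-probability at least $1-\alpha$, whatever the preliminary band. Second, it contains a slightly shortened oracle band, whatever the weight. These are the two halves of double robustness.

Let $q_{lo}(x),q_{hi}(x)$ be the true conditional quantiles of $T$, at levels that differ by $1-\alpha$. We measure the two estimation errors by
$$
D=\tfrac12\mathbb E_P|\hat w(X)-w(X)|,\qquad
H(x)=\max\{|\hat q_{lo}(x)-q_{lo}(x)|,\ |\hat q_{hi}(x)-q_{hi}(x)|\}.
$$

**Assumption 1 (Local Density, radius $r$).** There are $b_1,b_2>0$ such that, for every $x$, the law of $T$ given $X=x$ has a density with values in $[b_1,b_2]$ within distance $r$ of $q_{lo}(x)$ and of $q_{hi}(x)$.

**Theorem 5.1 (Lower Bound).** *Consider the setting of Section 3.*

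*Weight half. Suppose that*

**A1.** $\mathbb E\big[\mathbb E_P|\hat w(X)-w(X)|\big]\le M_1$.

*Then*
$$
\liminf_{n\to\infty}\mathbb P\big(T'\in\hat C_n(X')\big)\ge1-\alpha-\tfrac12M_1.\tag{5}
$$

*Quantile half. Suppose instead that*

**B1.** $H(X)\le M_2$ *almost surely;*

**B3.** *Assumption 1 holds with radius $2M_2+2\gamma$ for some $\gamma>0$.*

*Then*
$$
\liminf_{n\to\infty}\mathbb P\big(T'\in\hat C_n(X')\big)\ge1-\alpha-4b_2M_2,\tag{6}
$$
*and consequently*
$$
\liminf_{n\to\infty}\mathbb P\big(T'\in\hat C_n(X')\big)\ge1-\alpha-b_2(2M_2+\gamma)-\frac{16M_2}{(M_2+\gamma)^2b_1}.\tag{7}
$$

Bounds (5) and (7) are Theorem 5.1 of Teng et al., whose labels we keep. Their assumption B2, that $\mathbb E\,\hat w(X)^{1+\delta}<\infty$ for some $\delta>0$, is not needed.

Replacing $A$ by $\bar A$ gives the upper bound. Let $F_V(v)=\sum_{i\le n}p_i\mathbb I(V_i\le v)$, where $p_i$ is defined as in (2) with $w$ in place of $\hat w$.

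**Theorem 5.2 (Upper Bound).** *Suppose the scores almost surely have no ties. Let $K>0$ and $r=2M_2'+2M_1'/K$. Assume the following, with C1 and C3 holding almost surely for all large $n$:*

**C1.** $\frac1n\big|\sum_{i\in S}(w(X_i)-\hat w(X_i))\big|\le M_1'$ *for every* $S\subseteq\{1,\dots,n\}$;

**C2.** $H(X)\le M_2'$ *almost surely;*

**C3.** $F_V(r/2)-F_V(0)\ge Kr/2$;

**C4.** *Assumption 1 holds with radius $r$.*

*Then*
$$
\limsup_{n\to\infty}\mathbb P\big(T'\in\hat C_n(X')\big)\le1-\alpha+\min\{M_1',\,4b_2M_2'\}\le1-\alpha+b_2\Big(2M_2'+\frac{M_1'}K\Big).
$$

**Remark.** This contains Theorem 5.2 of Teng et al., whose C1 and C3 imply ours. Their C1 has no factor $1/n$, which forces $\hat w=w$ almost surely if it holds for all large $n$. Their C3 asks for $F_V(t+L)-F_V(t)\ge KL$ for all $t$ and $L$, which no bounded function satisfies. We weakened both so that the proof does not rely on these degeneracies.

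## 6. Conclusion

The coverage guarantees of T-SCI follow from the convergence of one number, the weighted rank of the testing point. The limiting band is calibrated for the tilted distribution, which gives robustness to the quantiles. Its endpoints lie within $2M_2$ of the oracle endpoints, which gives robustness to the weights.

---

# Supplementary Materials

Sections A.1 and A.2 form the complete proof of the main theorem, and Section A.3 proves the upper bound. Section B contains two side results that these proofs do not use.

## A. Proofs

### A.1. Proof of Theorem 4.1

Condition on the first stage and the testing point. Since $\mathbb E_P\hat w=1$, the strong law of large numbers gives
$$
R_n=\frac{\frac1n\sum_{i\le n}\hat w(X_i)\,\mathbb I(V_i<V')}{\frac1n\sum_{i\le n}\hat w(X_i)+\frac1n\hat w(X')}\longrightarrow R(V')\quad\text{almost surely.}
$$
By (3), a testing point in $A$ is almost surely covered for all large $n$, and one outside $\bar A$ is almost surely missed for all large $n$. Apply Fatou's lemma to the indicators of being covered and of being missed. ∎

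### A.2. Proof of Theorem 5.1

By Theorem 4.1, it suffices to bound $Q(A)$ with the first stage fixed and then average.

**The weight half.** Let $\tau$ be the smallest number with $\hat Q(V\le\tau)\ge1-\alpha$. The set $A$ contains $\{V<\tau\}$, which has $\hat Q$-probability $R(\tau)$. If $R(\tau)<1-\alpha$, then $A$ also contains $\{V\le\tau\}$. In either case $\hat Q(A)\ge1-\alpha$.

Since $w-\hat w$ has mean zero under $P$, its positive and negative parts each have mean $D$. So for every measurable set $B$,
$$
|Q(B)-\hat Q(B)|=\big|\mathbb E_P[(w-\hat w)\mathbb I_B]\big|\le D.\tag{8}
$$
Thus $Q(A)\ge1-\alpha-D$. As $\mathbb ED\le M_1/2$, this proves (5).

**The quantile half.** Let $V^*(x,t)=\max\{q_{lo}(x)-t,\ t-q_{hi}(x)\}$, so that
$$
\{V^*<s\}=\{q_{lo}(X)-s<T<q_{hi}(X)+s\}.
$$
Given $X$, this event has probability $1-\alpha$ at $s=0$. The density is positive around both endpoints, so the probability is strictly smaller for $s<0$ and strictly larger for $s>0$. Averaging over $X$ under $\hat Q$ shows that
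$$
\hat Q(V^*<s)-(1-\alpha)\ \text{ has the same sign as } s.\tag{9}
$$

By B1, each entry of the maximum in (1) is within $M_2$ of the corresponding entry of $V^*$. Hence $|V-V^*|\le M_2$ almost surely, under both $Q$ and $\hat Q$. For almost every $z=(x,t)$ it follows that
$$
\hat Q\big(V^*<V^*(z)-2M_2\big)\le R(V(z))\le\hat Q\big(V^*<V^*(z)+2M_2\big).\tag{10}
$$
By (9) and the right inequality in (10), $A$ contains $\{V^*<-2M_2\}$ up to a null set. This is the oracle band with an interval of length $2M_2$ removed at each end. By B3, each of these intervals has conditional probability at most $2b_2M_2$. Therefore $Q(A)\ge1-\alpha-4b_2M_2$, which proves (6).

**The original constants.** If $\gamma\ge2M_2$, then $4b_2M_2\le b_2(2M_2+\gamma)$, so (6) implies (7). Suppose $\gamma<2M_2$. The density is at least $b_1$ on an interval of length $4(M_2+\gamma)$, so $4b_1(M_2+\gamma)\le1$. Hence
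$$
\frac{16M_2}{(M_2+\gamma)^2b_1}\ge\frac{64M_2}{M_2+\gamma}>1,
$$
and (7) holds because its right side is negative. ∎

### A.3. Proof of Theorem 5.2

We fix the first stage and bound $Q(\bar A)$, which suffices by Theorem 4.1.

**The weight half.** Take $S=\{i:w(X_i)>\hat w(X_i)\}$ in C1. The strong law gives $D\le M_1'$. As there are no ties, $V$ has no atoms under $P$, and hence none under $\hat Q$. So $R$ is the continuous distribution function of $V$ under $\hat Q$, and $\hat Q(\bar A)=1-\alpha$. By (8),
$$
Q(\bar A)\le1-\alpha+M_1'.
$$
If $r=0$, then $M_1'=M_2'=0$ and the theorem follows. Assume now that $r>0$.

**The quantile half.** By C2 and C4, statements (9) and (10) hold with $M_2'$ in place of $M_2$. By (9) and the left inequality in (10), $\bar A\subseteq\{V^*\le2M_2'\}$ up to a null set. This is the oracle band extended by $2M_2'\le r$ at each end, so
$$
Q(\bar A)\le1-\alpha+4b_2M_2'.
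$$

**The original constants.** Given $X$, the event $0<V\le r/2$ confines $T$ to two intervals of length $r/2$ adjacent to the estimated endpoints. Each lies within $M_2'+r/2\le r$ of the corresponding true quantile. By C3, the strong law and C4,
$$
Kr/2\le Q(0<V\le r/2)\le b_2r,
$$
so $K\le2b_2$. Bounding a minimum by an average gives
$$
\min\{M_1',\,4b_2M_2'\}\le\tfrac12M_1'+2b_2M_2'\le b_2\Big(2M_2'+\frac{M_1'}K\Big).\qquad∎
$$

## B. Supplementary Notes

### B.1. Optimality of the Constant

Suppose there is no censoring, $X\in\{0,1\}$ with $\mathbb P(X=1)=\theta\in(0,1)$, and $T$ is uniform on $[0,1]$ and independent of $X$. Take $q_{lo}=\alpha/2$ and $q_{hi}=1-\alpha/2$. For small $M_2$ and $\gamma$, B3 holds with $b_1=b_2=1$.

Let the preliminary band be too wide by $M_2$ at each end when $x=0$, and too narrow by $M_2$ at each end when $x=1$. Put $\hat w(0)=1/(1-\theta)$ and $\hat w(1)=0$. Then $A=\{V<-M_2\}$ and $\bar A=\{V\le-M_2\}$. By Theorem 4.1, the coverage converges to $1-\alpha-4\theta M_2$. Letting $\theta\to1$ shows that the constant $4$ in (6) cannot be reduced.

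### B.2. A First Stage That Changes with $n$

The bounds of Theorem 5.1 remain true if the first stage is refitted for each $n$, provided the original assumptions (A1, or B1–B3 including B2) hold uniformly in $n$.

**The weight half** holds at every $n$, by the following form of the argument of Tibshirani et al. (2019) and Lei and Candès (2021). Fix the first stage and draw one more sample from $P$. Put $W_i=\hat w(X_i)$ and $W=\sum_{i\le n+1}W_i$. Call $i$ *missed* if
$$
\sum_{j\le n+1}W_j\mathbb I(V_j<V_i)\ge(1-\alpha)W.
$$
Applying this inequality to a missed index of smallest score shows that the missed indices have total weight at most $\alpha W$. By symmetry,
$$
\mathbb E_P[W_{n+1}\mathbb I(n+1\text{ is missed})]\le\frac{\alpha\,\mathbb E_PW}{n+1}=\alpha.
$$
By (3), the left side is the miscoverage for a testing point drawn from $\hat Q$. Apply (8) with the calibration samples fixed, and average to obtain (5).

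**The quantile half.** Fix $0<s\le\gamma$ and set
$$
\xi_i=\hat w(X_i)\big[\mathbb I(V^*(X_i,T_i)<-s)-(1-\alpha)\big].
$$
By (3) and B1, a testing point with $V^*\le-2M_2-s$ can be missed only if $\sum_{i\le n}\xi_i\ge0$. Given the first stage, the $\xi_i$ are i.i.d., and by B3 their mean $\mu$ is at most $-\min\{b_1s,1-\alpha\}$. Splitting $\xi_i$ according to whether $\hat w(X_i)\le n^{1/4}$ gives
$$
\mathbb E\Big|\frac1n\sum_{i\le n}\xi_i-\mu\Big|\le n^{-1/4}+2n^{-\delta/4}\,\mathbb E\,\hat w(X_1)^{1+\delta}\longrightarrow0.
$$
Hence $\mathbb P(\sum_{i\le n}\xi_i\ge0)\to0$, and the lower limit of the coverage is at least $1-\alpha-2b_2(2M_2+s)$. Letting $s\downarrow0$ gives (6), and (7) follows as in Section A.2.
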